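# Ergodic divergence of the entropic Arrow–Hurwicz iteration on open sets of initial data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the Cesàro averages of the entropic Arrow–Hurwicz iteration, that is, of simultaneous exponential weights in a zero-sum matrix game. Take any smooth vector field with a compact trapping region, slowed down so that its derivative has norm at most 1/2 there. For every accuracy we construct a game in which, for a non-empty open set of initial data, the regret is $O(\sqrt n)$ while a linear image of the average eventually follows an approximate trajectory of the field in logarithmic time. In particular, the averages can diverge on an open set, although all their cluster points are saddle points. The result allows summable perturbations of the game. It holds for all sufficiently small constant learning rates, and for regularly vanishing rates that dominate $(\log n)/\sqrt n$. One additional strategy per player, depending on the rates, produces the same behavior from the uniform initialization.**

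## I. Introduction

Let $X$ be the unit simplex of $\mathbb R^m$ and let $Q:\mathbb R^m\to X$ be given by $Q(p)_z=e^{p_z}/\sum_{z'}e^{p_{z'}}$. For bilinear saddle functions $L_n(x,\lambda)=\langle x,A_n\lambda\rangle$ on $X\times X$, consider the entropic Arrow–Hurwicz iteration

$$
\begin{cases}
x_n=Q(\eta_np_n), & p_{n+1}=p_n-A_n\lambda_n,\\
\lambda_n=Q(\eta_nq_n), & q_{n+1}=q_n+A_n^{\top}x_n,
\end{cases}\tag{EAH}
$$

with learning rates $\eta_n>0$ and initial scores $(p_1,q_1)\in\mathbb R^{2m}$. This counterpart of the gradient method of Arrow, Hurwicz and Uzawa [1] is also known as multiplicative weights, Hedge, or entropic dual averaging; see Freund and Schapire [2], Nesterov [3] and Sorin [4]. Its output is the Cesàro average

$$
(\sigma_n,\omega_n)=\frac1n\sum_{t=1}^n(x_t,\lambda_t).
$$

We suppose that $L_n$ tends to $L_\infty(x,\lambda)=\langle x,A\lambda\rangle$ in the sense that

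$$
\sum_{n\ge1}\|A_n-A\|<+\infty .\tag{Γ}
$$

For the Euclidean Arrow–Hurwicz differential system, Niederländer [5] establishes two properties. The solutions have no regret, and under a summable gap condition, of which (Γ) is an analogue, their averages converge weakly to a single saddle point. The second property rests on the Opial–Passty lemma [6]; see also Attouch et al. [7] and, in discrete time, Bruck [8]. For (EAH), sublinear regret shows only that the averages approach the *set* of saddle points. It leaves open whether they select one of them, at least for typical initial data.

We show that they need not, and that their motion along the set of saddle points can be prescribed to any accuracy. The learning rates are assumed to satisfy

$$
\eta_{n+1}\le\eta_n\ \text{ and }\ (n+1)\eta_{n+1}\ge n\eta_n\ \text{ for large }n,\qquad \frac{\sqrt n\,\eta_n}{\log n}\to+\infty .\tag{H}
$$

This covers constant rates, the rates $n^{-\gamma}$ with $0<\gamma<1/2$, and the rate $\log^2(n+1)/\sqrt n$. The motion to be reproduced is given by a smooth field $V:\mathbb R^d\to\mathbb R^d$ and a non-empty compact set $K=\{G\le0\}$, with $G$ smooth, such that

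$$
\langle\nabla G,V\rangle<0\ \text{ on }\{G=0\},\qquad \|DV\|\le\tfrac12\ \text{ on }K.\tag{Σ}
$$

The second requirement can always be met by multiplying $V$ by a small constant. An *$\varepsilon$-trajectory* is a Lipschitz curve $\zeta:[\tau_0,+\infty[\,\to K$ with $|\dot\zeta-V(\zeta)|\le\varepsilon$ almost everywhere.

For every $\varepsilon>0$, Theorem III.1 provides a matrix $A$ and a linear map $\Pi$, whose norm is bounded independently of $\varepsilon$, with the following property. Under (Γ) and (H), and if $\lim\eta_n$ is small enough, every solution starting in a certain non-empty open set has regret $O(\sqrt n)$ and satisfies

$$
\limsup_{n\to+\infty}|\Pi\sigma_n-\zeta(\log n)|\le\varepsilon
$$

for some $\varepsilon$-trajectory $\zeta$. A field with an attracting cycle then gives divergent averages, already for $A_n\equiv A$. Theorem IV.1 transfers the result to the standard initialization $p_1=q_1=0$. By contrast, for the corresponding autonomous differential system in the same game, the averages converge for almost all initial data (Proposition II.1).

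The closest result we know of is due to Moon [9], who proves that fictitious play fails to converge to a point in a class of zero-sum games with a fully mixed equilibrium set of positive measure. Fictitious play uses pure best replies and is not a no-regret method. For multiplicative weights, the *iterates* are known to move towards the boundary and to depend sensitively on the data; see Bailey and Piliouras [10] and Cheung and Piliouras [11]. Andrade et al. [12] approximate general flows by replicator trajectories in games that need not be zero-sum. The divergent averages of Zakharevich [13] and Gaunersdorfer [14] come from heteroclinic cycles and do not approach the equilibrium set. To our knowledge, divergence of the averages of exponential weights on an open set, with vanishing duality gap, has not been shown before.

## II. Preliminary results

For $(\xi,\mu)\in X\times X$, summation of (EAH) gives

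$$
\begin{aligned}
\operatorname{Regret}_n(\xi,\mu)&:=\sum_{t=1}^n\big(L_t(x_t,\mu)-L_t(\xi,\lambda_t)\big)\\
&=\langle p_{n+1}-p_1,\xi\rangle+\langle q_{n+1}-q_1,\mu\rangle .
\end{aligned}\tag{1}
$$

Suppose the scores are $O(\sqrt n)$ and (Γ) holds. Then $L_\infty(\sigma_n,\mu)-L_\infty(\xi,\omega_n)\le O(n^{-1/2})$ uniformly in $(\xi,\mu)$, so every cluster point of the averages is a saddle point of $L_\infty$.

We first record what happens in continuous time. The two invariance properties used are taken from Mertikopoulos et al. [15].

**Proposition II.1.** *Suppose that $L_\infty$ has a saddle point $(\bar x,\bar\lambda)$ with positive components. For almost every initial datum of*

$$
\dot p=-AQ(q),\qquad\dot q=A^\top Q(p),
$$

*the time average of $(Q(p),Q(q))$ converges.*

*Proof.* Regard $p$ and $q$ modulo constant vectors. The field is divergence free, and

$$
\log\sum_ze^{p_z}-\langle\bar x,p\rangle+\log\sum_ze^{q_z}-\langle\bar\lambda,q\rangle
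$$

has compact sublevel sets. Its derivative along solutions is $\langle\bar x,AQ(q)\rangle-\langle Q(p),A\bar\lambda\rangle$. This vanishes because both terms equal the value of the game. Birkhoff's theorem, applied on each sublevel set, gives the claim. □

We now define the games used below. Let $\ell_j$, $j=\pm1,\dots,\pm J$, be unit vectors of $\mathbb R^D$, not necessarily distinct, with

$$
\ell_{-j}=-\ell_j,\qquad \frac1{2J}\sum_j\ell_j\ell_j^\top=\frac1D\,I.\tag{2}
$$

The pure strategies of either player are the $m=4^J$ sign vectors $z=(z_j)$. Set

$$
P(z)=\frac1{2J}\sum_jz_j,\qquad R(z)=\frac1{2J}\sum_jz_j\ell_j,
$$

$$
A_{zz'}=P(z)P(z')+\frac D2\langle R(z),R(z')\rangle .\tag{3}
$$

Let $\nu_j(z)$ equal $1$ if $z_j\ne z_{-j}$ and $0$ otherwise. We view $P$, $R$ and $\nu_j$ as vectors indexed by $z$, and write $P(x)$, $R(x)$, $\nu_j(x)$ for their expectations under $x\in X$. The matrix $A$ is symmetric with zero row sums, so the uniform strategies form a saddle point.

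Fix real numbers $\theta_j=\theta_{-j}$ and put $c=\frac1{2J}\sum_j\theta_j\nu_j$. Consider reference scores at a time $N$ of the form

$$
p^*=c+s_NP+\langle a_N,R\rangle,\qquad q^*=c+r_NP+\langle b_N,R\rangle .
$$

A *$\rho$-solution issued from $(p^*,q^*)$* is a sequence $(p_n,q_n)_{n\ge N}$ such that, with $x_n=Q(\eta_np_n)$ and $\lambda_n=Q(\eta_nq_n)$,

$$
\Big\|p_n-p^*+\sum_{t=N}^{n-1}A\lambda_t\Big\|_\infty\le\rho,\qquad
\Big\|q_n-q^*-\sum_{t=N}^{n-1}Ax_t\Big\|_\infty\le\rho
$$

for all $n\ge N$. Its *coordinates* $(s_n,a_n,r_n,b_n)$ are defined by

$$
\begin{aligned}
s_{n+1}&=s_n-P(\lambda_n),& a_{n+1}&=a_n-\tfrac D2R(\lambda_n),\\
r_{n+1}&=r_n+P(x_n),& b_{n+1}&=b_n+\tfrac D2R(x_n).
\end{aligned}\tag{4}
$$

Thus $p_n$ is within $\rho$ of $c+s_nP+\langle a_n,R\rangle$, and $q_n$ is within $\rho$ of $c+r_nP+\langle b_n,R\rangle$.

Under $z\mapsto-z$, the functions $P,R$ are odd and $c,\nu_j$ are even. Hence the substitution $(p_z,q_z)\mapsto(q_z,p_{-z})$ preserves the class of $\rho$-solutions. It interchanges $\nu_j(x_n)$ and $\nu_j(\lambda_n)$, and acts on the coordinates by

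$$
(s,a,r,b)\longmapsto(r,b,-s,-a).\tag{5}
$$

Call a time $n$ *admissible* if its coordinates $(s,a,r,b)$ satisfy, with $E=s+r$,

$$
|s-r|\le2,\qquad |a|,|b|\le\frac E{20D},\qquad \sqrt n\le E\le2\sqrt n .\tag{6}
$$

The next result describes the *passage* during which $s$ decreases from about $E/2$ to about $-E/2$. In its statement and proof, $C$ depends only on the $\ell_j$ and $\theta_j$. The terms $o(\cdot)$ refer to $n\to+\infty$ and, for given rates, are uniform over all solutions concerned.

**Proposition II.2.** *Assume* (H) *and $\rho\le1$. Let $n$ be a sufficiently large admissible time of a $\rho$-solution, with $\eta:=\eta_n\le1$. Put $y_j=\langle\ell_j,a\rangle$ and let $T$ be an integer nearest to $(3s+r+1)/2$. Then $|T-E|\le2$ and, up to errors of size at most $C(\eta+\rho)+o(1)$,*

$$
\begin{aligned}
s_{n+T}&=s-T,& a_{n+T}&=a,\\
r_{n+T}&=r+2s-T+1,\quad& b_{n+T}&=b+a+\frac D{2J}\sum_j\theta_jg_j\ell_j .
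\end{aligned}\tag{7}
$$

*Here $|g_j|\le2$, and $g_j-\operatorname{sgn}y_j\to0$ uniformly as $\eta|y_j|\to+\infty$. Moreover,*

$$
\sum_{t=0}^{T-1}\nu_j(x_{n+t})=2|y_j|+o(E),\qquad \sum_{t=0}^{T-1}\nu_j(\lambda_{n+t})=o(1).\tag{8}
$$

*Proof.* The bound on $T$ follows from $|s-r|\le2$. By (H) and (6), we have $1/\eta=o(E)$ and $Ee^{-h\eta E}=o(1)$ for each fixed $h>0$. Also

$$
0\le\eta-\eta_{n+t}\le\eta T/n\le C\eta/E\qquad(0\le t\le T).\tag{9}
$$

*Step 1: estimates for $Q$.* For $u\in\mathbb R$, $\eta'\in[\eta/2,\eta]$ and $\|c'-c\|_\infty\le2$, let

$$
\hat x(\eta',u,c')=Q\big(\eta'(c'+uP+\langle a,R\rangle)\big).
$$

The function $uP+\langle a,R\rangle=\frac1{2J}\sum_jz_j(u+y_j)$ is maximal at $z(u)=(\operatorname{sgn}(u+y_j))_j$, where $\operatorname{sgn}0=1$. At any other $z$, it falls short of its maximum by some $\Delta_z\ge\min_j|u+y_j|/J$, and $\hat x_z\le Ce^{-\eta\Delta_z/2}$.

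The first two derivatives of $Q$ in a direction $h\in\mathbb R^m$ have components

$$
\hat x_z\big(h_z-\langle\hat x,h\rangle\big)\quad\text{and}\quad\hat x_z\big((h_z-\langle\hat x,h\rangle)^2-\operatorname{Var}_{\hat x}h\big).
$$

Their $\ell^1$-norms are at most $2\sum_z\hat x_z|h_z-h_{z(u)}|^k$, with $k=1$ and $k=2$ respectively. Identify $z(u)$ with a vertex of $X$, and put

$$
\psi(u)=\exp\Big(-\frac{\eta}{4J}\min_j|u+y_j|\Big).
$$

Since $(1+\Delta_z)e^{-\eta\Delta_z/2}\le C\eta^{-1}e^{-\eta\Delta_z/4}$, we obtain

$$
\|\hat x-z(u)\|+\eta^{-1}\|\partial_{c'}\hat x\|+\eta^{-2}\|\partial_u^2\hat x\|+\eta\|\partial_{\eta'}\hat x\|\le C\psi(u).\tag{10}
$$

Both $\int_{\mathbb R}\psi$ and $\sum_{t\in\mathbb Z}\psi(s-t)$ are at most $C/\eta$.

*Step 2: the second player stays near a vertex.* We prove by induction that

$$
r_{n+t}\ge E/4,\qquad|b_{n+t}|\le E/8\qquad(0\le t\le T).\tag{11}
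$$

Suppose this holds at all indices $t'<t$. At these indices, $\lambda_{n+t'}$ is within $Ce^{-\eta E/(16J)}$ of the vertex $(1,\dots,1)$, where $P=1$, $R=0$ and $\nu_j=0$. By (4), $s_{n+t'}=s-t'+o(1)$ and $a_{n+t'}=a+o(1)$ for $t'\le t$. Therefore

$$
x_{n+t'}=\hat x(\eta_{n+t'},s-t',c_{t'}),\qquad\|c_{t'}-c\|_\infty\le\rho+o(1),\tag{12}
$$

and (10) gives

$$
\sum_{t'\le t}\|x_{n+t'}-z(s-t')\|\le C/\eta=o(E).\tag{13}
$$

The signs of $s-t'+y_j$ and $s-t'$ differ for at most $|a|+1$ indices, and $\sum_j\ell_j=0$. Consequently,

$$
r_{n+t}\ge r+s-|s-t|-2|a|-o(E),\qquad |b_{n+t}|\le|b|+D|a|+o(E).
$$

As $|s-t|\le E/2+3$, these bounds and (6) prove (11).

The first line of (7) and the second part of (8) follow. The first part of (8) follows from (13), because $\nu_j(z(u))$ is the indicator of $|u|<|y_j|$, up to endpoints.

*Step 3: from sums to integrals.* Put $\hat x(u)=\hat x(\eta,u,c)$. By (9), (10) and (12),

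$$
\sum_{t<T}\|x_{n+t}-\hat x(s-t)\|\le C(\rho+o(1))+\frac C{\eta E}=C\rho+o(1).
$$

The trapezoidal rule with unit step has error at most $\int\|\hat x''\|\le C\eta$. Hence, up to $C(\eta+\rho)+o(1)$,

$$
\sum_{t<T}x_{n+t}=\int_{s-T}^s\hat x(u)\,\mathrm du+\frac{\hat x(s)-\hat x(s-T)}2 .\tag{14}
$$

The last term contributes $1+o(1)$ to $P$ and $o(1)$ to $R$.

*Step 4: evaluation of the integrals.* Under $\hat x(u)$, the $J$ pairs $(z_j,z_{-j})$ are independent. With $\beta=\eta/J$, the values $\pm(1,1)$ have weights $e^{\pm\beta u}$, and the values $\pm(1,-1)$ have weights $e^{\beta(\theta_j\pm y_j)}$. Writing $H_j=e^{\beta\theta_j}\cosh\beta y_j$, we get

$$
\mathbb E\,\frac{z_j+z_{-j}}2=\frac{\sinh\beta u}{\cosh\beta u+H_j},\qquad
\mathbb E\,\frac{z_j-z_{-j}}2=\frac{H_j\tanh\beta y_j}{\cosh\beta u+H_j}.
$$

The first expression has the primitive $\beta^{-1}\log(\cosh\beta u+H_j)$. Its integral over $[s-T,s]$ is therefore $2s-T+o(1)$. With (14), this gives $r_{n+T}$.

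The integral of the second expression may be extended to $\mathbb R$ at a cost $o(1)$. If $\theta_j=0$, the integrand is

$$
\tfrac12\big[\tanh\tfrac\beta2(u+y_j)-\tanh\tfrac\beta2(u-y_j)\big],
$$

whose integral is exactly $2y_j$. The derivative of the integral with respect to $\theta_j$ is $\mathcal I(H_j)\tanh\beta y_j$, where

$$
\mathcal I(H)=\int_{\mathbb R}\frac{H\cosh v}{(\cosh v+H)^2}\,\mathrm dv .
$$

This integrand is at most $1/4$. On $|v|\ge1$, the substitution $w=\cosh v$ bounds its integral by $2\coth1$. Hence $0<\mathcal I\le4$, and the same substitution shows that $\mathcal I(H)\to2$ as $H\to+\infty$.

The integral of the second expression is thus $2y_j+2\theta_jg_j$, where

$$
g_j=\frac{\tanh\beta y_j}2\int_0^1\mathcal I\big(e^{\beta t\theta_j}\cosh\beta y_j\big)\,\mathrm dt
$$

has the stated properties. Up to the allowed error,

$$
b_{n+T}-b=\frac D{2J}\sum_j(y_j+\theta_jg_j)\ell_j .
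$$

By (2), $\frac D{2J}\sum_jy_j\ell_j=a$, which completes (7). □

**Remark II.3.** A passage followed by (5) increases $E$ by about $1$. On $(a,b)$ it acts as the map $(a,b)\mapsto(a+b,-a)$, of order six, plus a bounded term determined by $c$. We shall choose $c$ so that this term is in resonance. A constant gain of energy per turn also underlies the $\sqrt n$ regret bound of Bailey and Piliouras [16] for gradient descent in $2\times2$ games. Elliptic linear return maps occur for fictitious play; cf. Ostrovski and van Strien [17].

## III. Ergodic behavior on open sets

This section contains the main result. Its proof combines Proposition II.2 with the two lemmas of the Appendix.

**Theorem III.1.** *Let $V$ and $K$ satisfy* (Σ)*. There is a constant $C_0$, depending only on $V$ and $K$, such that for every $\varepsilon>0$ there exist a matrix $A$ of the form* (3)*, a linear map $\Pi:\mathbb R^m\to\mathbb R^d$ with $|\Pi x|\le C_0\|x\|_1$, and $\eta_*>0$ with the following property.*

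*Let $(A_n)$ satisfy* (Γ)*, let $(\eta_n)$ satisfy* (H) *with $\lim\eta_n<\eta_*$, and let $\zeta^0\in K$. Then there are an integer $N$ and a non-empty open set $U\subset\mathbb R^{2m}$ such that, for every solution of* (EAH) *with $(p_1,q_1)\in U$:*

*(i) $\max_{X\times X}\operatorname{Regret}_n\le O(\sqrt n)$, so that all cluster points of $(\sigma_n,\omega_n)$ are saddle points of $L_\infty$;*

*(ii) there is an $\varepsilon$-trajectory $\zeta:[\log N,+\infty[\,\to K$ starting at $\zeta^0$ such that*

$$
|\Pi\sigma_n-\zeta(\log n)|\le\varepsilon+C_0N/n\qquad(n\ge N).
$$

*Proof.* In Steps 1–4, the constants in $O(\cdot)$ depend only on $V$ and $K$.

*Step 1: encoding the field.* Let $D=2(d+1)$. Identify $\mathbb R^D$ with $\mathbb C^{d+1}$, equipped with its real inner product, and put $\alpha=e^{i\pi/3}$. Write $Z=u+iv$ with $u=(u^0,u')$ and $v=(v^0,v')$ in $\mathbb R\times\mathbb R^d$. When $u^0>0$, let $\zeta=u'/u^0$.

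Choose maps $\varphi$ and $\chi$ that are smooth away from $0$, positively homogeneous of degree one, invariant under $Z\mapsto\alpha Z$, and satisfy

$$
\varphi(Z)=v^0+\langle v',\zeta+2V(\zeta)\rangle,\qquad \chi(Z)=u^0\big(\zeta+V(\zeta)\big)\tag{15}
$$

in a conic neighborhood of the real set $\{1\}\times K$. To obtain them, multiply (15) by a smooth cutoff of degree zero supported in $\{|v^0|<u^0/2\}$. Then add the six rotated copies, which have disjoint supports. Both maps are even, because $\alpha^3=-1$. The choice of $\varphi$ is the classical lift of a vector field to a Hamiltonian that is linear in the momentum.

*Step 2: choice of the parameters.* We fix, in this order:

1. A small $\kappa\in\,]0,1]$, depending only on $V$ and $K$.
2. A small $\delta>0$, depending also on $\varepsilon$.
3. Vectors $\ell_j$, weights $w_j,\pi_j$ and a number $h$, given by Lemma A.1 for $\varphi,\chi,\delta$. Define $A$ by (3) and set
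$$
\theta_j=\frac{2J}D\sqrt3\,\kappa w_j,\qquad \Pi x=\frac1\kappa\sum_j\nu_j(x)\,\pi_j .
$$
Lemma A.1 gives $|\Pi x|=O(\|x\|_1)$.
4. Numbers $\eta_*,\rho\in\,]0,1]$ with $C(\eta_*+\rho)\le\kappa\delta/4$, where $C$ is the constant of Proposition II.2.
5. For the given rates, a large even integer $k_0\ge1/\delta$, and $N=k_0^2/2$.

With $k_0$ large, each error in (7) is at most $\kappa\delta/2$ at every admissible time $n\ge N$.

Passages are numbered by $k\ge k_0$, and (5) is applied after each of them. The $k$-th passage begins at a time $n_k$, with $n_{k_0}=N$. We denote the values of $E$, $a/\kappa$ and $b/\kappa$ at its beginning by $E_k$, $\mathsf a_k$ and $\mathsf b_k$. Let $(p^*,q^*)$ be the reference scores given by $s_N=r_N=k_0/2$ and

$$
\mathsf a_{k_0}=\alpha^{k_0}k_0(1,\zeta^0),\qquad \mathsf b_{k_0}=-\mathsf a_{k_0-1},\qquad\text{where }\ \mathsf a_{k_0-1}:=\alpha^{-1}\mathsf a_{k_0}.
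$$

We shall prove the following statement.

(∗) *For all sufficiently large even $k_0$, every $\rho$-solution issued from $(p^*,q^*)$ at time $N$ has scores of order $\sqrt n$ and satisfies* (ii)*, whatever $x_1,\dots,x_{N-1}\in X$ may be.*

*Step 3: all passages are admissible.* We show by induction that $n_k$ is admissible and that

$$
|E_{k+1}-E_k-1|\le\delta,\qquad|n_{k+1}-n_k-E_k|\le2,\tag{16}
$$

$$
\mathsf a_{k+1}-\mathsf a_k+\mathsf a_{k-1}=\sqrt3\,\big(\nabla\varphi(\mathsf a_k)+e_k\big),\qquad|e_k|\le2\delta .\tag{17}
$$

Suppose this holds for the indices $k_0,\dots,k-1$. By (16),

$$
E_k=k\,(1+O(\delta)),\qquad n_k=\tfrac12k^2\,(1+O(\delta)),\tag{18}
$$

which gives the last condition of (6). The first condition holds initially, and afterwards follows from (7), (5) and the choice of $T$ in the preceding passage.

Lemma A.2 gives $|\mathsf a_k|+|\mathsf a_{k-1}|=O(k)$ and $|\mathsf a_k|\ge k/2$. By (7) and (5), $|\mathsf b_k+\mathsf a_{k-1}|\le\delta/2$. The middle condition of (6) therefore holds if $\kappa$ is small, and $n_k$ is admissible.

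We may now apply Proposition II.2 at time $n_k$. It gives (16) and

$$
\Big|\mathsf a_{k+1}-\mathsf a_k-\mathsf b_k-\sqrt3\sum_jw_jg_j\ell_j\Big|\le\delta/2 .
$$

If $|\langle\ell_j,\mathsf a_k\rangle|\ge h|\mathsf a_k|$, then $\eta_{n_k}|y_j|\ge h\kappa\eta_{n_k}k/2$. By (H) and (18), this is uniformly large when $k_0$ is large. Thus $|g_j-\operatorname{sgn}y_j|\le h$ for these $j$, and Lemma A.1 yields (17). The induction is complete.

At time $n_k$ all coordinates are $O(k)$, and the $k$-th passage consists of $O(k)$ bounded steps. By (18), the scores are of order $\sqrt n$.

*Step 4: the averages.* Lemma A.2 provides points $\zeta_k\in K$, with $\zeta_{k_0}=\zeta^0$, such that

$$
\alpha^{-k}\mathsf a_k=k(1,\zeta_k)+O(\delta k),\qquad \zeta_{k+1}-\zeta_k=\frac{2V(\zeta_k)+O(\delta)}k .\tag{19}
$$

The segments joining consecutive points lie in $K$. Let $\zeta$ be the piecewise linear curve that takes the value $\zeta_k$ at $\tau_k=\log(k^2/2)$. Since $\tau_{k+1}-\tau_k=2/k+O(k^{-2})$, we have $\dot\zeta=V(\zeta)+O(\delta)$.

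Because of (5), the original sequence $x_n$ plays the first role in (8) when $k$ is even and the second role when $k$ is odd. For $k_0$ large, (8), Lemma A.1, (15) and (19) give

$$
\sum_{n_k\le t<n_{k+1}}\Pi x_t=
\begin{cases}
2k\big(\zeta_k+V(\zeta_k)\big)+O(\delta k),&k\text{ even},\\
O(\delta k),&k\text{ odd}.
\end{cases}
$$

On the other hand, (19) implies

$$
\tfrac12(k+2)^2\zeta_{k+2}-\tfrac12k^2\zeta_k=2k\big(\zeta_k+V(\zeta_k)\big)+O(\delta k).
$$

We sum over pairs of consecutive passages. The terms before time $N$ and the initial term of the telescoping sum contribute $O(N)$. An incomplete pair contributes $O(k)$, which is $O(\delta k^2)$. Hence, for $n_k\le n<n_{k+1}$,

$$
n\,\Pi\sigma_n=\tfrac12k^2\zeta_k+O(\delta k^2)+O(N).
$$

By (18), $n=\frac12k^2(1+O(\delta))$ and $\log n=\tau_k+O(\delta)$. It follows that

$$
\Pi\sigma_n=\zeta(\log n)+O(\delta)+O(N/n).
$$

Taking $\delta$ small in terms of $\varepsilon$ proves (∗).

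*Step 5: the open set.* By (Γ), we may take $k_0$ so large that

$$
\sum_{n\ge N}\max_{z,z'}|(A_n-A)_{zz'}|\le\rho/2 .
$$

Every solution of (EAH) with $\|(p_N,q_N)-(p^*,q^*)\|_\infty<\rho/2$ is then a $\rho$-solution. Let $U$ be the set of initial scores of these solutions.

Each step of (EAH) is the identity plus a bounded continuous map. It is therefore continuous and, by Brouwer's theorem, surjective. Thus $U$ is open and non-empty. The conclusions follow from (∗) and (1). □

**Remark III.2.** Since $Q$ is an open map and additive constants in the scores do not affect the strategies, $U$ corresponds to an open set of initial mixed strategies. Moreover, multiplying matrices and scores by $t>0$ and dividing the rates by $t$ leaves the strategies unchanged. We may therefore assume that the entries of $A$ lie in $[-1,1]$. Alternatively, any prescribed constant rate is covered by a suitable multiple of $A$.

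**Remark III.3.** The games (3) are large and have a continuum of saddle points. The latter is unavoidable, since (i) forces convergence when the saddle point is unique. Rates of exact order $n^{-1/2}$ are not covered, because the error $Ee^{-h\eta E}$ in Proposition II.2 no longer vanishes for them.

## IV. Ergodic behavior from the uniform initialization

In practice, (EAH) is usually started at $p_1=q_1=0$. The robustness in (∗) lets us reach this case by adding a dominated strategy that sets the scores in the first round. The same device is used for regret matching by Nguyen et al. [18].

**Theorem IV.1.** *Let $V,K,\varepsilon,A,\Pi,\eta_*$ be as in Theorem III.1, let $\zeta^0\in K$, and let $(\eta_n)$ satisfy* (H) *with $\lim\eta_n<\eta_*$. One can add a row and a column to $A$, depending on $\zeta^0$ and the rates, so that the solution of* (EAH) *for the resulting fixed matrix $A^+$, started at $p_1=q_1=0$, satisfies* (i) *and* (ii) *for some $N$. Here $\Pi$ is extended by zero to the new strategy.*

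*Proof.* Fix $N>2$ and $(p^*,q^*)$ as in (∗). By surjectivity, there are scores $(p^\circ,q^\circ)$ at time $2$ which the iteration with matrix $A$ carries to $(p^*,q^*)$ at time $N$. Label the new strategy by $0$ and, for large $B>0$, set

$$
A^+_{z0}=-B-(m+1)p^\circ_z,\qquad A^+_{0z}=B+(m+1)q^\circ_z,\qquad A^+_{00}=0 .
$$

The first round is uniform, and $A$ has zero row and column sums. So the scores of the old strategies at time $2$ are $p^\circ$ and $q^\circ$, up to the additive constant $B/(m+1)$.

For either player, the new strategy is worse than every old one by at least $B-C$, whatever the opponent plays, with $C$ independent of $B$. Hence

$$
x_{n,0},\ \lambda_{n,0}\le\exp\big(-(B-C)(n-1)\eta_n\big).
$$

By (H) and dominated convergence, the sum of these bounds over $n\ge2$ tends to $0$ as $B\to+\infty$.

For $n\ge2$, let $\tilde p_n$ be the scores of the old strategies minus the constant $B\big(\frac1{m+1}+\sum_{2\le t<n}\lambda_{t,0}\big)$. Define $\tilde q_n$ in the same way, using $x_{t,0}$. With $\tilde\lambda_n=Q(\eta_n\tilde q_n)$,

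$$
\tilde p_{n+1}=\tilde p_n-A\tilde\lambda_n+\lambda_{n,0}\big(A\tilde\lambda_n+(m+1)p^\circ\big),
$$

and similarly for $\tilde q_n$. Thus $(\tilde p_n,\tilde q_n)$ follows the iteration for $A$ from $(p^\circ,q^\circ)$, with errors whose total size tends to $0$ as $B\to+\infty$. By continuity of the finitely many steps before time $N$, it is a $\rho$-solution issued from $(p^*,q^*)$ once $B$ is large.

The total difference between the strategies $x_n$ and $Q(\eta_n\tilde p_n)$ over $n\ge2$ also tends to $0$, so it is absorbed by the term $O(N)$ in Step 4 of the preceding proof. This gives (ii). The constants removed from the scores are bounded in $n$, and the score of the new strategy never exceeds the others. Hence (1) gives (i). □

## V. Examples

We apply the theorems to two fields. In both cases, the rates satisfy (H) with $\lim\eta_n<\eta_*$.

**Example 1 (Divergent averages).** On $\mathbb R^2=\mathbb C$, let

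$$
V(\zeta)=\tfrac1{14}\big(i\zeta+(1-|\zeta|^2)\zeta\big),\qquad K=\{\tfrac12\le|\zeta|\le\tfrac32\}.
$$

Condition (Σ) holds with $G=(|\zeta|^2-\frac14)(|\zeta|^2-\frac94)$. For $\varepsilon=1/100$, every $\varepsilon$-trajectory has angular velocity at least $\frac1{14}-2\varepsilon>\frac1{20}$. It therefore crosses both real half-axes at arbitrarily large times. Throughout the open set $U$,

$$
\liminf_{n\to+\infty}\operatorname{Re}\Pi\sigma_n\le-0.49,\qquad \limsup_{n\to+\infty}\operatorname{Re}\Pi\sigma_n\ge0.49 .
$$

The duality gap of the averages is $O(n^{-1/2})$, yet they have no limit. A single matrix $A$ serves for all small constant rates and all vanishing rates satisfying (H). By Proposition II.1, the continuous-time averages for this matrix converge almost everywhere.

**Example 2 (Lorenz dynamics).** Let $V$ be a sufficiently small positive multiple of the Lorenz field

$$
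\big(10(\zeta_2-\zeta_1),\ 28\zeta_1-\zeta_2-\zeta_1\zeta_3,\ \zeta_1\zeta_2-\tfrac83\zeta_3\big),
$$

and let $K$ be a large ball centered at $(0,0,38)$. Then (Σ) holds. Fix an exact trajectory $\hat\zeta$ in $K$, a duration $\bar\tau$ and a tolerance $\varepsilon'$. Apply Theorem III.1 with $\zeta^0=\hat\zeta(0)$ and $\varepsilon$ small. By Gronwall's inequality, on an open set of initial data,

$$
|\Pi\sigma_n-\hat\zeta(\log(n/N))|\le\varepsilon'+C_0N/n\qquad(N\le n\le Ne^{\bar\tau}),
$$

where $C_0$ does not depend on $\bar\tau$ or $\varepsilon'$. At all later times, $\Pi\sigma_n$ continues to follow an $\varepsilon$-trajectory of the field.

## Appendix

The first lemma discretizes the cosine transform. We use the following classical fact; see Schneider [19, Section 3.5]. Every even $C^\infty$ function on the unit sphere of $\mathbb R^D$ can be written as $a\mapsto\int|\langle\ell,a\rangle|\,f(\ell)\,\mathrm d\ell$, with $f$ even and continuous on the sphere.

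**Lemma A.1.** *Let $\varphi:\mathbb R^D\to\mathbb R$ and $\chi:\mathbb R^D\to\mathbb R^d$ be even, positively homogeneous of degree one, and smooth away from $0$. For every $\delta>0$ there are unit vectors $\ell_j$ satisfying* (2)*, weights $w_j=w_{-j}\in\mathbb R$ and $\pi_j=\pi_{-j}\in\mathbb R^d$, and $h>0$, such that $\sum_j|\pi_j|$ is bounded independently of $\delta$ and, for all $a\ne0$,*

$$
\Big|\sum_j|\langle\ell_j,a\rangle|\,\pi_j-\chi(a)\Big|\le\delta|a|,\qquad\Big|\sum_jw_jg_j\ell_j-\nabla\varphi(a)\Big|\le\delta .
$$

*The second inequality holds for all $g_j\in[-2,2]$ such that $|g_j-\operatorname{sgn}\langle\ell_j,a\rangle|\le h$ whenever $|\langle\ell_j,a\rangle|\ge h|a|$.*

*Proof.* Let $f_\varphi$ and $f_\chi$ be the densities representing $\varphi$ and $\chi$. By dominated convergence,

$$
\nabla\varphi(a)=\int\operatorname{sgn}\langle\ell,a\rangle\,f_\varphi(\ell)\,\ell\,\mathrm d\ell .
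$$

Partition a hemisphere into cells of diameter less than $h$, pick a point $\ell_j$ in each, and reflect cells and points through the origin. Let $w_j$ and $\pi_j$ be the integrals of $f_\varphi$ and $f_\chi$ over the $j$-th cell. Then $\sum_j|\pi_j|\le\int|f_\chi|$, and the first error is $O(h|a|)$.

On a cell with $|\langle\ell_j,a\rangle|\ge h|a|$, the sign of $\langle\cdot\,,a\rangle$ is constant. The remaining cells lie in a band of measure $O(h)$. So the second error is $O(h)$, and it suffices to take $h$ small.

To obtain (2), complete each $\ell_j$ with $j>0$ to an orthonormal basis, and add the new vectors and their negatives with zero weights. □

The second lemma is an averaging estimate for the resonant recurrence (17).

**Lemma A.2.** *Assume* (Σ) *and let $\varphi$ be as in Step 1 of the proof of Theorem III.1. Let $\delta$ be sufficiently small, $k_0\ge1/\delta$ and $\zeta^0\in K$. Suppose that $\mathsf a_k=\alpha^kk_0(1,\zeta^0)$ for $k=k_0-1$ and $k=k_0$, and that* (17) *holds for $k_0\le k<k_1$. Then there are points $\zeta_k\in K$, $k_0\le k\le k_1$, with $\zeta_{k_0}=\zeta^0$ and*

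$$
\alpha^{-k}\mathsf a_k=k(1,\zeta_k)+O(\delta k).
$$

*For $k<k_1$, the segment $[\zeta_k,\zeta_{k+1}]$ lies in $K$ and*

$$
\zeta_{k+1}-\zeta_k=\frac{2V(\zeta_k)+O(\delta)}k .
$$

*The constants and the threshold for $\delta$ depend only on $V$, $K$ and $\varphi$.*

*Proof.* Define $Z_k,W_k\in\mathbb C^{d+1}$ by

$$
\mathsf a_k=\alpha^kZ_k+\alpha^{-k}W_k,\qquad\mathsf a_{k-1}=\alpha^{k-1}Z_k+\alpha^{1-k}W_k .
$$

Then $Z_{k_0}=k_0(1,\zeta^0)$ and $W_{k_0}=0$. We have $\alpha+\alpha^{-1}=1$, $\alpha-\alpha^{-1}=i\sqrt3$ and $\nabla\varphi(\alpha Z)=\alpha\nabla\varphi(Z)$. Hence (17) becomes

$$
Z_{k+1}-Z_k=-iF_k,\qquad W_{k+1}-W_k=i\alpha^{2k}F_k,\tag{20}
$$

where $F_k=\nabla\varphi(Z_k+\alpha^{-2k}W_k)+O(\delta)$. In particular, all increments are $O(1)$.

Write $Z_k=u_k+iv_k$ and $\zeta_k=u'_k/u^0_k$. Assume inductively that, for some $k<k_1$ and all $l$ with $k_0\le l\le k$,

$$
\zeta_l\in K,\qquad|u_l^0-l|+|v_l|+|W_l|\le\sqrt\delta\,l .\tag{21}
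$$

We show that $\zeta_{k+1}\in K$ and that the sum in (21) is in fact $O(\delta l)$ for $l\le k+1$. For small $\delta$, this closes the induction and gives the stated formula for $\mathsf a_k$.

*The component $W$.* Let $l+2\le k$ and $j\in\{l,l+1,l+2\}$. Homogeneity, Taylor's formula and $1/l\le\delta$ give

$$
F_j=\nabla\varphi(Z_l)+\nabla^2\varphi(Z_l)\,(\alpha^{-2j}W_l)+O(\delta).
$$

The three numbers $\alpha^{2j}$ sum to zero, so

$$
W_{l+3}=W_l+i\mathcal HW_l+O(\delta),\qquad \mathcal H=\sum_{j=0}^2\alpha^{2j}\,\nabla^2\varphi(Z_l)\,\alpha^{-2j}.
$$

The real-linear operator $\mathcal H$ is symmetric and has norm $O(1/l)$. It commutes with multiplication by $\alpha^2$, hence with multiplication by $i$. Therefore $i\mathcal H$ is skew-symmetric, and

$$
|W_{l+3}|\le\big(1+O(l^{-2})\big)|W_l|+O(\delta)\le|W_l|+O(\delta).
$$

Summing, and allowing $O(1)$ for an incomplete group of three steps, we get $|W_l|=O(\delta l)$ for $l\le k+1$.

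*The component $Z$.* Now (20) reads $Z_{l+1}-Z_l=-i\nabla\varphi(Z_l)+O(\delta)$ for $l\le k$. By (21), formula (15) applies at $Z_l$. With $B_l=I+2DV(\zeta_l)$, we obtain, up to errors $O(\delta)$,

$$
\begin{aligned}
u^0_{l+1}-u^0_l&=1,& u'_{l+1}-u'_l&=\zeta_l+2V(\zeta_l),\\
v^0_{l+1}-v^0_l&=\langle v'_l,B_l\zeta_l\rangle/u^0_l,\quad& v'_{l+1}-v'_l&=-B_l^\top v'_l/u^0_l .
\end{aligned}
$$

The first equation gives $u^0_l=l+O(\delta l)$. By (Σ), the symmetric part of $B_l$ is positive semidefinite, so $\|I-B_l^\top/u_l^0\|\le1+O(l^{-2})$. Thus $|v'_l|$ grows by at most $O(\delta)$ per step, and $|v'_l|=O(\delta l)$. The equation for $v^0$ then gives $|v^0_l|=O(\delta l)$.

*The points $\zeta_k$.* The equations for $u$ yield

$$
\zeta_{k+1}-\zeta_k=\frac{(u'_{k+1}-u'_k)-(u^0_{k+1}-u^0_k)\,\zeta_k}{u^0_{k+1}}=\frac{2V(\zeta_k)+O(\delta)}k .
$$

By (Σ) and compactness, there is $\gamma>0$ with $\langle\nabla G,V\rangle\le-\gamma$ on $\{-\gamma\le G\le0\}$. If $\zeta_k$ lies in this set and $\delta$ is small, $G$ decreases along $[\zeta_k,\zeta_{k+1}]$. Otherwise the segment, of length $O(\delta)$, is too short to reach $\{G=0\}$. In both cases it lies in $K$. □
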